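# One Kernel for Two Tasks: Sharp Limits of Robust Bayesian Ambiguity Sets for a Contaminated Gaussian Newsvendor

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Bayesian Ambiguity Sets (RoBAS) use the same Maximum Mean Discrepancy (MMD) to fit a posterior and to draw a ball around its predictive. We ask how tight the resulting worst-case risk can be if the ball must contain the uncontaminated distribution. We answer this for the Newsvendor problem with unit-variance Gaussian demand, an unknown mean in $[0,R]$ and Huber contamination of level $\eta\le1/4$. The kernel and radius are arbitrary, subject to a moment condition, but stay fixed as the sample grows. The best RoBAS overstates the risk by order $\eta\sqrt R$ in the worst case, and we find the leading constant as $R\to\infty$ and then $\eta\to0$. The lower bound also holds for MMD-Bayes with any prior and learning rate. Using different kernels for the two tasks reduces the order to $\eta\log R$. As $R\to\infty$, this is optimal, constant included, among MMD balls with any centre. Unrestricted ambiguity sets achieve order $\eta$.

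## 1 Introduction

A decision-maker who uses Distributionally Robust Optimisation (DRO) receives a certificate along with a decision. If the ambiguity set contains the test distribution, then the worst-case risk bounds the true risk. The certificate is useful when its *slack*, the difference between these two risks, is small.

Outliers in the training data make a small slack hard to obtain. Dellaporta, O'Hara and Damoulas (2025) proposed RoBAS, an MMD ball centred at the predictive of a robust Nonparametric Learning (NPL) posterior. For a kernel bounded by one, they show that the tolerance level $4\eta+O(n^{-1/2})$ covers the clean distribution when a fraction $\eta$ of $n$ observations is contaminated. This leaves open how much a better kernel, a better posterior or a sharper analysis could gain.

We show that the limit comes from using one kernel for both the posterior and the ball. A fit can resist outliers only if distant models are not too far apart in MMD. The ball then contains distributions that put appreciable mass on those distant models, and these inflate the certificate. We prove a lower bound on the tolerance level that expresses this conflict for any model. For the Gaussian location model we construct kernels that match it.

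Table 1 gives the consequences for the Newsvendor problem. With a suitable unbounded kernel, RoBAS gives a finite certificate where no ball around the empirical measure can. For every kernel, however, it loses a factor of order $\sqrt R$ against the best ambiguity set.

| Class of ambiguity sets | Smallest achievable slack |
|---|---|
| Sets containing the empirical measure; MMD balls with a bounded kernel | $\infty$ |
| RoBAS with the best kernel | of order $L\eta\sqrt R$ |
| MMD balls with the best kernel and the best centre | $(1+o(1))\frac{h+b}{\pi}B\log R$ |
| All ambiguity sets | $(1+o(1))\,2LB$ |

*Table 1. Worst-case large-sample slack, as defined in Section 3.2, for demand $\mathcal N(\theta,1)$ with $\theta\in[0,R]$ and $R\to\infty$. Here $h$ and $b$ are the holding and backorder costs, $L=\max(h,b)$, and $B\asymp\eta$ is defined in (2).*

## 2 Background

Let $\{\mathbb P_\theta:\theta\in\Theta\}$ be a model on $\Xi\subseteq\mathbb R^D$. We observe an i.i.d. sample $\xi_{1:n}$ from a data-generating process (DGP) $\mathbb P^\star$ in the Huber neighbourhood
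$$\mathcal U(\theta)=\{\mathbb P^\star:\mathbb P^\star\ge(1-\eta)\mathbb P_\theta\},\qquad 0<\eta\le1/4 .$$
Decisions are evaluated under the clean distribution $\mathbb P_\theta$.

### 2.1 Robust Bayesian Ambiguity Sets

All kernels are continuous and positive semidefinite. A distribution with $\int\sqrt{k(\xi,\xi)}\,d\mathbb P<\infty$ has a mean embedding $\mu_{\mathbb P}$ in the reproducing kernel Hilbert space $\mathcal H_k$. The MMD is $\mathbb D_k(\mathbb P,\mathbb P')=\|\mu_{\mathbb P}-\mu_{\mathbb P'}\|$. We write $\mathcal B^k_\epsilon(\bar{\mathbb P})$ for the closed MMD ball with centre $\bar{\mathbb P}$ and radius $\epsilon>0$.

The NPL posterior (Lyddon et al., 2018; Fong et al., 2019), with concentration $\alpha\ge0$ and prior centre $\mathbb F$, is sampled through
$$\mathbb Q=\sum_{i=1}^nw_i\delta_{\xi_i}+\sum_{j=1}^\tau\tilde w_j\delta_{\tilde\xi_j},\qquad (w,\tilde w)\sim\mathrm{Dir}\big(1,\dots,1,\tfrac\alpha\tau,\dots,\tfrac\alpha\tau\big),\quad\tilde\xi_j\overset{iid}\sim\mathbb F.\tag{1}$$
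Following Dellaporta et al. (2022), each draw is mapped to a minimiser $\theta_k(\mathbb Q)$ of $\mathbb D_k(\mathbb P_\theta,\mathbb Q)$. The NPL predictive is $\bar{\mathbb P}_n=\mathbb E[\mathbb P_{\theta_k(\mathbb Q)}\mid\xi_{1:n}]$, and RoBAS is $\mathcal B_\epsilon^k(\bar{\mathbb P}_n)$.

### 2.2 Guarantees under Contamination

The $4\eta$ guarantee of Dellaporta et al. (2025, Corollary 3.9) rests on bounds for minimum MMD estimators with bounded kernels (Briol et al., 2019; Chérief-Abdellatif and Alquier, 2022). MMD balls around the empirical measure are due to Staib and Jegelka (2019) and Zhu et al. (2021).

The closest recent work is by Dellaporta, Barp and Briol (2026). They prove excess-risk bounds for empirical MMD balls under contamination, with a matching minimax lower bound for a kernel and a loss that they construct. Their upper bounds exclude losses that are unbounded at the optimal decision. Chen et al. (2026) observe that bounded kernels give an infinite worst-case risk for such losses. We instead fix a standard unbounded loss and optimise over the kernel. We know of no earlier lower bound on the slack of MMD balls that holds over all kernels.

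Several of our tools are classical. The minimax bias of the median and the overlap of contamination neighbourhoods go back to Huber (1964); see also Chen, Gao and Ren (2018). Our main argument uses the cyclic monotonicity of subgradients (Rockafellar, 1966). Our kernels modify weighted Cramér–von Mises distances (Parr and Schucany, 1980; Boos, 1981). The factor $\pi^{-1}\log R$ is familiar from triangular truncation of matrices (Kwapień and Pełczyński, 1970; Mathias, 1993), although we derive it directly.

## 3 Limits of Robust Bayesian Ambiguity Sets

We replace boundedness of the kernel by a weaker condition.

**Assumption 3.1.** There is $M<\infty$ such that $\int k(\xi,\xi)\,d\mathbb P_\theta\le M$ for all $\theta\in\Theta$. If $\alpha>0$, the same bound holds for $\mathbb F$.

Our lower bounds cover more than the NPL predictive. For a distribution $\Pi$ on $\Theta$, put $\mathbb P_\Pi=\int\mathbb P_\theta\,\Pi(d\theta)$. We call a centre **$k$-fitted** if
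$$\bar{\mathbb P}_n=\mathbb E\big[\mathbb P_{\Pi_n(\mathbb Q)}\mid\xi_{1:n}\big],\qquad \Pi_n(\mathbb Q)\in\arg\min_\Pi\big\{\mathbb D_k^2(\mathbb P_\Pi,\mathbb Q)+\Omega_n(\Pi)\big\}.$$
Here $\mathbb Q$ is either drawn from (1) with fixed $\alpha$, or is the empirical measure, in which case we set $\alpha=0$. The penalty $\Omega_n$ takes values in $(-\infty,\infty]$ and does not depend on the data. We assume that the minimum is finite and has a measurable minimiser.

Three examples are:

- The NPL predictive, where $\Omega_n$ is zero on point masses and infinite elsewhere.
- The MMD-Bayes predictive (Chérief-Abdellatif and Alquier, 2020) with loss $\mathbb D_k^2(\mathbb P_\theta,\mathbb Q)$, prior $\Pi_0$ and learning rate $\beta_n$. By the bias–variance identity, $\Omega_n(\Pi)=\int\mathbb D_k^2(\mathbb P_\theta,\mathbb P_\Pi)\,\Pi(d\theta)+\beta_n^{-1}\mathrm{KL}(\Pi\|\Pi_0)$.
- The prediction-centric posterior of Shen et al. (2025), where only the KL term is kept.

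A tolerance level $\epsilon$ is **valid at $n$** if $\mathbb P_\theta\in\mathcal B_\epsilon^k(\bar{\mathbb P}_n)$ with probability at least $2/3$, for every $\theta$ and every DGP in $\mathcal U(\theta)$. All proofs are given in Appendix A.

### 3.1 Tolerance Level

The first result applies to any model.

**Theorem 3.2.** *Suppose Assumption 3.1 holds and $\epsilon$ is valid at $n$ for a $k$-fitted centre. Let $\theta_0,\dots,\theta_N$ satisfy $\mathrm{TV}(\mathbb P_{\theta_{j-1}},\mathbb P_{\theta_j})\le\eta/(1-\eta)$ for each $j$. Put $d=\mathbb D_k(\mathbb P_{\theta_0},\mathbb P_{\theta_N})$ and $r_n=\sqrt{2/n}+2\alpha/n$. Then*
$$\eta\,d\,(d-2\epsilon)\le8N\epsilon^2+8(N+1)Mr_n .$$
*In particular, if $\epsilon$ is valid at infinitely many $n$, then $\epsilon\ge d/(2+\sqrt{8N/\eta})$.*

For an arbitrary centre, the triangle inequality gives only $\epsilon\ge d/(2N)$. The change from $N$ to $\sqrt{N/\eta}$ is the cost of sharing the kernel.

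From now on the model is
$$\mathbb P_\theta=\mathcal N(\theta,1),\qquad\Theta=[0,R],\qquad R\ge2,\qquad\Xi=\mathbb R .$$
Let $\Phi$ be the standard normal distribution function, and define
$$B=\Phi^{-1}\Big(\frac1{2(1-\eta)}\Big),\qquad\Lambda=\frac{e^{-B^2/6}}{1-\eta}-1.\tag{2}$$
The number $B$ is the maximal bias of the median. As $\eta\to0$, we have $B\sim\sqrt{\pi/2}\,\eta$ and $\Lambda\sim\eta$. Since a kernel can be rescaled, we compare tolerance levels with the diameter $\Delta_k=\sup_{\theta,\theta'}\mathbb D_k(\mathbb P_\theta,\mathbb P_{\theta'})$.

**Theorem 3.3.** *Suppose Assumption 3.1 holds and $\epsilon$ is valid at infinitely many $n$ for a $k$-fitted centre. Then*
$$\epsilon\ge\frac{\Delta_k}{6+\sqrt{2R/(B\Lambda)}}\ge\frac{\eta\,\Delta_k}{3\sqrt R}.$$
*If $k$ is a Gaussian kernel with any fixed lengthscale, then $\epsilon\ge\eta\Delta_k/4$.*

A kernel bounded by one has $\Delta_k\le2$, so the $4\eta$ guarantee corresponds to $\epsilon/\Delta_k\ge2\eta$. With a Gaussian kernel, this ratio cannot fall below order $\eta$. For other kernels, Theorem 3.3 leaves room for a gain of $\sqrt R$. Theorem 3.4 below realises that gain.

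### 3.2 Worst-Case Risk

The Newsvendor cost is $f_x(\xi)=h(x-\xi)_++b(\xi-x)_+$, with $h,b>0$ and $L=\max(h,b)$. The slack of a set $\mathcal A$ at $\theta$ is
$$\sup_{x\in[0,R]}\Big\{\sup_{\mathbb P\in\mathcal A}\mathbb E_{\mathbb P}f_x-\mathbb E_{\mathbb P_\theta}f_x\Big\}.$$
Write $F_{\mathbb P}$ for the distribution function of $\mathbb P$. Let $k_1$ be the kernel, constructed in Appendix A.3, for which
$$\mathbb D_{k_1}^2(\mathbb P,\mathbb P')=\int(F_{\mathbb P}-F_{\mathbb P'})^2(t)\,\Big[1+\big(\mathrm{dist}(t,[0,R])-1\big)_+^2\Big]dt .$$
Throughout, $C$ denotes universal constants.

**Theorem 3.4.** *The kernel $k_1$ has $\Delta_{k_1}\ge\sqrt{R/3}$. Let $\alpha=0$, $0<\delta\le1/3$, $n\ge C\log(R/\delta)$ and*
$$\epsilon=4\eta+C\sqrt{\log(1/\delta)/n}.$$
*For every $\theta$ and every DGP in $\mathcal U(\theta)$, with probability at least $1-\delta$, RoBAS with kernel $k_1$ contains $\mathbb P_\theta$ and has slack at most $CL\sqrt R\,\epsilon$.*

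To state optimality, say that data-dependent sets $\mathcal A_n$ **achieve slack $s$** if the following holds for all sufficiently large $n$. For every $\theta$ and every DGP in $\mathcal U(\theta)$, with probability at least $2/3$, the set $\mathcal A_n$ contains $\mathbb P_\theta$ and has slack at most $s$ at $\theta$. We take the infimum of achievable slacks over four nested classes:

- $s_{\rm all}$: all ambiguity sets;
- $s_{\rm ball}$: balls $\mathcal B_\epsilon^k(\bar{\mathbb P}_n)$ with any centre;
- $s_{\rm fit}$: such balls with a $k$-fitted centre;
- $s_{\rm RoBAS}$: such balls centred at the NPL predictive for $k$.

In the last three classes, $k$ satisfies Assumption 3.1. The pair $(k,\epsilon)$ may depend on $(R,\eta,h,b)$, but not on $n$ or on the data.

**Theorem 3.5.** *For all $R\ge2$ and $0<\eta\le1/4$,*
$$\frac{L\eta\sqrt R}6\le\frac{L(R-1)}{7+\sqrt{2R/(B\Lambda)}}\le s_{\rm fit}\le s_{\rm RoBAS}\le CL\eta\sqrt R .$$
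*Moreover,*
$$\sqrt{B\Lambda/2}\le\liminf_{R\to\infty}\frac{s_{\rm fit}}{L\sqrt R}\le\limsup_{R\to\infty}\frac{s_{\rm RoBAS}}{L\sqrt R}\le(2\pi)^{-1/4}B.\tag{3}$$
*Both ends of (3) are $(1+o(1))(\pi/8)^{1/4}\eta$ as $\eta\to0$.*

The two ends are already close at the contamination levels in the experiments of Dellaporta et al. (2025). They are about $0.087$ and $0.088$ for $\eta=0.1$, and about $0.191$ and $0.201$ for $\eta=0.2$. The upper end uses kernels that undo the Gaussian smoothing of the model, so that the fit has nearly the bias of the median.

**Remark 3.6.** The lower bound is not caused by the supremum over $x$. As $R\to\infty$, the optimal value of the DRO problem exceeds the true optimal cost by at least $(1-o(1))L\sqrt{B\Lambda R/2}$ in the worst case. A data-dependent radius does not remove the factor $\sqrt R$ either. With a fixed kernel and a $k$-fitted centre, any achievable slack is still at least $\min(h,b)\eta\sqrt R/6-L$.

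Most of the loss disappears when the two tasks use different kernels. What remains is unavoidable for MMD balls.

**Theorem 3.7.** *For fixed $\eta$, $h$ and $b$, as $R\to\infty$,*
$$s_{\rm ball}=(1+o(1))\,\frac{h+b}\pi\,B\log R .$$
*This is attained by fitting the NPL predictive with one kernel and drawing the ball with another.*

The other two rows of Table 1 are elementary.

**Proposition 3.8.** *For fixed $\eta$, $h$ and $b$, $s_{\rm all}\to2LB$ as $R\to\infty$. No finite slack is achieved by MMD balls with a bounded kernel, or by sets that always contain the empirical measure.*

## 4 Conclusion

For the contaminated Gaussian Newsvendor, the relative tolerance level of RoBAS can be reduced from order $\eta$ to order $\eta/\sqrt R$, and no further. The best slack is then of order $\eta\sqrt R$. Replacing the NPL posterior by MMD-Bayes does not help, whereas a second kernel gives the optimal order $\eta\log R$ among MMD balls.

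These results concern certificates from sets that cover the clean distribution. They do not bound the regret of the decision from below. The $\sqrt R$ bound keeps the kernel fixed as $n$ grows, and kernels that vary with $n$ are subject to it only through the remainder in Theorem 3.2. Kernels chosen from the data are not covered. The sharp dependence on the dimension of the demand also remains open.

# Supplementary Material

## A Proofs of Theoretical Results

Sections A.1 and A.2 prove the lower bounds on the tolerance level. Section A.3 constructs the kernels, and Sections A.4–A.6 treat the slack. We abbreviate $\mu_{\mathbb P_\theta}$, $\mu_{\mathbb P_\Pi}$ and $F_{\mathbb P_\theta}$ to $\mu_\theta$, $\mu_\Pi$ and $F_\theta$.

### A.1 Proof of Theorem 3.2

**Lemma A.1.** *Let $\epsilon$ be valid at some $n$, for any centre. If $\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le\eta/(1-\eta)$, then $\|\mu_\theta-\mu_{\theta'}\|\le2\epsilon$.*

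*Proof.* The measure $(1-\eta)\max(\mathbb P_\theta,\mathbb P_{\theta'})$ has mass $(1-\eta)(1+\mathrm{TV})\le1$. Hence some DGP lies in $\mathcal U(\theta)\cap\mathcal U(\theta')$. Under it, the ball contains both distributions with probability at least $1/3$. ∎

The next lemma moves the DGP around a closed loop. The clean part travels from $\theta_0$ to $\theta_N$ with the outliers at $\theta_0$, and returns with the outliers at $\theta_N$.

**Lemma A.2.** *Suppose Assumption 3.1 holds and $\epsilon$ is valid at $n$ for a $k$-fitted centre. Let $\lambda\in(0,1)$ and $\theta_0,\dots,\theta_N\in\Theta$. Let $\mathbb G_j$ be mixtures of the model with $(1-\lambda)\mathbb G_j\ge(1-\eta)\mathbb P_{\theta_j}$. Then $d=\|\mu_{\theta_N}-\mu_{\theta_0}\|$ satisfies*
$$\lambda d(d-2\epsilon)\le(1-\lambda)\sum_{j=1}^N\big(2\epsilon+\|\mu_{\theta_j}-\mu_{\theta_{j-1}}\|\big)\,\mathbb D_k(\mathbb G_j,\mathbb G_{j-1})+8(N+1)Mr_n .$$

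*Proof.* On $\mathcal H_k$ define
$$V(y)=\sup_\Pi\Big\{\langle y,\mu_\Pi\rangle-\tfrac12\|\mu_\Pi\|^2-\tfrac12\Omega_n(\Pi)\Big\}.$$
At $y=\mu_{\mathbb Q}$ the supremum is finite and is attained by $\Pi_n(\mathbb Q)$. Since $\|\mu_\Pi\|\le\sqrt M$, the function $V$ is $\sqrt M$-Lipschitz. Therefore, for all $y$ and $z$,
$$V(z)\ge V(\mu_{\mathbb Q})+\langle\mu_{\Pi_n(\mathbb Q)},z-\mu_{\mathbb Q}\rangle\ge V(y)+\langle\mu_{\Pi_n(\mathbb Q)},z-y\rangle-2\sqrt M\,\|\mu_{\mathbb Q}-y\|.\tag{4}$$

Let $\mathbb P^\star\in\mathcal U(\theta)$ be a mixture of the model, and take $y=\mu_{\mathbb P^\star}$. The sum $\sum_iw_i(k(\xi_i,\cdot)-y)$ has second moment at most $M\,\mathbb E\sum_iw_i^2\le2M/n$. The corresponding sum over the $\tilde\xi_j$ has expected norm at most $2\sqrt M\alpha/n$. So $\mathbb E\|\mu_{\mathbb Q}-y\|\le\sqrt Mr_n$.

By Markov's inequality, $\mathbb E[\|\mu_{\mathbb Q}-y\|\mid\xi_{1:n}]\le2\sqrt Mr_n$ with probability at least $1/2$. Coverage has probability at least $2/3$, so both events hold for some sample. Fix that sample, put $T=\mu_{\bar{\mathbb P}_n}$, and average (4) over $\mathbb Q$. This gives
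$$\|T-\mu_\theta\|\le\epsilon,\qquad V(z)-V(y)\ge\langle T,z-y\rangle-4Mr_n\quad\text{for all }z.\tag{5}$$

Apply this to the DGPs in $\mathcal U(\theta_j)$ with embeddings
$$y_j=(1-\lambda)\mu_{\mathbb G_j}+\lambda\mu_{\theta_0},\qquad y_j'=(1-\lambda)\mu_{\mathbb G_j}+\lambda\mu_{\theta_N},$$
and call the resulting vectors $T_j$ and $T_j'$. Sum (5) over the $2N+2$ edges of the loop
$$y_0\to\dots\to y_N\to y_N'\to\dots\to y_0'\to y_0 .$$
The values of $V$ cancel, leaving
$$\lambda\langle T_N-T_0',\mu_{\theta_N}-\mu_{\theta_0}\rangle\le(1-\lambda)\sum_{j=1}^N\langle T_j'-T_{j-1},\mu_{\mathbb G_j}-\mu_{\mathbb G_{j-1}}\rangle+8(N+1)Mr_n .$$
By (5), the left side is at least $\lambda(d^2-2\epsilon d)$, and $\|T_j'-T_{j-1}\|\le2\epsilon+\|\mu_{\theta_j}-\mu_{\theta_{j-1}}\|$. The Cauchy–Schwarz inequality finishes the proof. ∎

*Proof of Theorem 3.2.* Take $\lambda=\eta$ and $\mathbb G_j=\mathbb P_{\theta_j}$. By Lemma A.1, each term in the sum is at most $8\epsilon^2$. For the last claim, let $n\to\infty$ and use $(d-2\epsilon)^2\le d(d-2\epsilon)$ when $d\ge2\epsilon$. ∎

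### A.2 Proof of Theorem 3.3

*Constants.* Since $2\Phi(B)-1=\eta/(1-\eta)$, we have $B\ge\sqrt{\pi/2}\,\eta$. Also $B\le2\eta$, because $B$ is convex in $\eta$, vanishes at $0$ and is below $1/2$ at $\eta=1/4$. Hence $\Lambda\ge e^{\eta-2\eta^2/3}-1\ge5\eta/6$, and $B\Lambda\ge\eta^2$. With $R\ge2$ and $\eta\le1/4$, this gives
$$7+\sqrt{2R/(B\Lambda)}\le3\sqrt R/\eta.\tag{6}$$

*A smoothed path.* Let $p_\theta$ be the density of $\mathbb P_\theta$. By Cauchy–Schwarz, $\|\mu_\theta-\mu_{\theta'}\|^2\le2M\|p_\theta-p_{\theta'}\|_1$, so $\theta\mapsto\mu_\theta$ is uniformly continuous. Since $\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})=2\Phi(|\theta-\theta'|/2)-1$, Lemma A.1 gives
$$\|\mu_\theta-\mu_{\theta'}\|\le2\epsilon\quad\text{whenever }|\theta-\theta'|\le2B.\tag{7}$$
For $\theta\in J=[B,R-B]$, let $\tilde{\mathbb P}_\theta=\frac1{2B}\int_{-B}^B\mathbb P_{\theta+u}\,du$, with embedding $m(\theta)$. Then $m'(\theta)=(\mu_{\theta+B}-\mu_{\theta-B})/(2B)$, so
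$$\|m'(\theta)\|\le\epsilon/B,\qquad\|m(\theta)-\mu_\theta\|\le2\epsilon.\tag{8}$$
Both (7) and (8) hold for any centre. Jensen's inequality also gives
$$\frac{d\tilde{\mathbb P}_\theta}{d\mathbb P_\theta}(\theta+z)=\frac1{2B}\int_{-B}^Be^{uz-u^2/2}\,du\ge e^{-B^2/6}.$$

*General kernels.* We may therefore apply Lemma A.2 with $\mathbb G_j=\tilde{\mathbb P}_{\theta_j}$ and $1-\lambda=(1-\eta)e^{B^2/6}$, for which $\lambda/(1-\lambda)=\Lambda$. Space the $\theta_j$ equally between any two points of $J$. Letting $n\to\infty$ and then $N\to\infty$ yields
$$\Lambda\,d(d-2\epsilon)\le2\epsilon^2R/B,\qquad\text{so}\qquad d\le\epsilon\big(2+\sqrt{2R/(B\Lambda)}\big).$$
By (7), passing from $J$ to $[0,R]$ adds at most $4\epsilon$. Together with (6), this proves the first claim.

*Gaussian kernels.* For lengthscale $\ell$ we have $\|\mu_{\theta+u}-\mu_\theta\|^2=2a(1-e^{-u^2/(2\sigma^2)})$, with $\sigma^2=\ell^2+2$ and some $a>0$. Apply Lemma A.2 with $\lambda=\eta$ and $\mathbb G_j=\mathbb P_{\theta_j}$, on an equal partition of $[0,u_0]$, where $u_0=\min(\sigma,R)$.

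By concavity, $d^2\ge2(1-e^{-1/2})au_0^2/\sigma^2$. Hence $\Delta_k\le1.6d$, and the steps have total MMD length at most $\sqrt a\,u_0/\sigma\le1.13d$. The same two limits give $\eta(d-2\epsilon)\le2.26(1-\eta)\epsilon$. So $\eta d\le2.26\epsilon$ and $\eta\Delta_k\le4\epsilon$. ∎

### A.3 The Kernels and Proof of Theorem 3.4

Write $\hat u(\omega)=\int u(t)e^{-i\omega t}dt$. Let $S$ be an even, bounded function with $\inf S>0$. Let $A\ge1$ and $W(t)=(\mathrm{dist}(t,[0,R])-A)_+^2$. Define
$$\langle u,v\rangle_{S,A}=\frac1{2\pi}\int\hat u\,\overline{\hat v}\,S\,d\omega+\int uvW\,dt .$$
The feature map $\xi\mapsto1_{[\xi,\infty)}-1_{[0,\infty)}$ gives a continuous kernel with $\mathbb D_k(\mathbb P,\mathbb P')=\|F_{\mathbb P}-F_{\mathbb P'}\|_{S,A}$. We have $k(\xi,\xi)\asymp|\xi|^3$ at infinity. So Assumption 3.1 holds with $\alpha=0$, and every distribution in an MMD ball has a finite mean.

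The curve $\theta\mapsto F_\theta-1_{[0,\infty)}$ has derivative $-p_\theta$ in this norm. Let $Z$ be standard normal. Since $(|z|-A)_+\le z^2/(4A)$,
$$\int p_\theta W\le\mathbb E(|Z|-A)_+^2\le\frac1{4A}\qquad\text{for }\theta\in[0,R].\tag{9}$$

**Lemma A.3.** *Let $\chi:\mathbb R\to[0,1]$ have compact support and equal one on $I=[-A-1,R+A+1]$. Then $|\mathbb E_{\mathbb P}f_x-\mathbb E_{\mathbb P'}f_x|\le K\,\mathbb D_k(\mathbb P,\mathbb P')$ for all $x\in[0,R]$, where*
$$K=\sqrt2L+\sup_{x\in[0,R]}\Big(\frac1{2\pi}\int|\widehat{\chi f_x'}|^2S^{-1}d\omega\Big)^{1/2}.$$

*Proof.* The difference of expectations is $-\int f_x'\,(F_{\mathbb P}-F_{\mathbb P'})$. Split $f_x'$ into $\chi f_x'$ and $(1-\chi)f_x'$. Use Plancherel's identity and Cauchy–Schwarz with weight $S$ on the first part. Use Cauchy–Schwarz with weight $W$ on the second, noting that $\int_{I^c}W^{-1}=2$. ∎

For $\gamma\in(0,1]$, let $k_\gamma$ be the kernel with
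$$A=1/\gamma,\qquad S(\omega)=\gamma+(1-\gamma)(1-\gamma|\omega|)_+\,e^{\omega^2/2}.$$
At $\gamma=1$ this is the kernel of Theorem 3.4. The product $S(\omega)e^{-\omega^2/2}$ is the Fourier transform of a symmetric probability density $q_\gamma$, namely a mixture of a Gaussian and a Fejér density. Let $\Psi_\gamma$ be the distribution function of $p_0*q_\gamma$. Then $\Psi_1(u)=\Phi(u/\sqrt2)$, and $\Psi_\gamma\to\Phi$ as $\gamma\to0$.

By (9), $\|p_\theta\|_{S,A}^2=\int p_0q_\gamma+\int p_\theta^2W\le(2\pi)^{-1/2}(1+\gamma/4)$. Hence
$$\mathbb D_{k_\gamma}(\mathbb P_\theta,\mathbb P_{\theta'})\le v_\gamma|\theta-\theta'|,\qquad v_\gamma=(2\pi)^{-1/4}\sqrt{1+\gamma/4}.\tag{10}$$

Now take $\chi=1_I$ in Lemma A.3. For $|\omega|\le1$ we have $S\ge\gamma+(1-\gamma)^2\ge1/(1+\gamma)$. For $|\omega|>1$ we use $S\ge\gamma$ and $|\widehat{\chi f_x'}|\le4L/|\omega|$, which holds because $\chi f_x'$ has total variation at most $4L$. The expression under the square root is therefore at most $(1+\gamma)L^2|I|+16L^2/(\pi\gamma)$, and
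$$K\le L\big(\sqrt{(1+\gamma)R}+C_\gamma\big),\tag{11}$$
where $C_\gamma$ depends only on $\gamma$.

**Lemma A.4.** *Let $\mathbb P^\star\in\mathcal U(\theta)$, and let $\mathbb Q$ be finitely supported with $\kappa=\|F_{\mathbb Q}-F_{\mathbb P^\star}\|_\infty\le1/10$. Every minimiser $\hat\theta=\theta_{k_\gamma}(\mathbb Q)$ satisfies*
$$|\hat\theta-\theta|\le B_\gamma(\kappa):=\Psi_\gamma^{-1}\Big(\frac{1/2+\kappa+\gamma(\eta+\kappa)/4}{1-\eta}\Big).$$
*Moreover, $B_1(\kappa)\le5\eta+8\kappa$, and $B_\gamma(0)\to B$ as $\gamma\to0$.*

*Proof.* Suppose $\hat\theta>\theta$. Then $\hat\theta>0$, so the derivative of the squared MMD at $\hat\theta$ is nonpositive:
$$0\ge\langle F_{\mathbb Q}-F_{\hat\theta},p_{\hat\theta}\rangle_{S,A}=\int(F_{\mathbb Q}-F_{\hat\theta})(t)\big[q_\gamma(t-\hat\theta)+W(t)p_{\hat\theta}(t)\big]dt .$$
We have $F_{\mathbb Q}\ge(1-\eta)F_\theta-\kappa$. Since $F_\theta\ge F_{\hat\theta}$, this also gives $F_{\mathbb Q}-F_{\hat\theta}\ge-\eta-\kappa$. Use the first bound against $q_\gamma$, and the second with (9) against $Wp_{\hat\theta}$. Then
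$$0\ge(1-\eta)\Psi_\gamma(\hat\theta-\theta)-\tfrac12-\kappa-\gamma(\eta+\kappa)/4 .$$
The case $\hat\theta<\theta$ follows in the same way, with $1-F$ in place of $F$.

The argument of $\Psi_\gamma^{-1}$ is at most $1/2+\eta+5\kappa/3\le11/12$. The bound on $B_1$ follows from the convexity of $\Phi^{-1}$ on $[1/2,1)$ and from $\Phi^{-1}(11/12)<1.4$. The limit follows from $\Psi_\gamma\to\Phi$. ∎

**Lemma A.5.** *Let $\alpha=0$, $\mathbb P^\star\in\mathcal U(\theta)$ and $\zeta_n=\mathbb E[\,|\theta_{k_\gamma}(\mathbb Q)-\theta|\mid\xi_{1:n}]$.*

*(i) If $\zeta>B_\gamma(0)$, then $\Pr(\zeta_n\le\zeta)\to1$ uniformly in $\theta$ and $\mathbb P^\star$.*

*(ii) If $\gamma=1$, $\delta\le1/3$ and $n\ge C\log(R/\delta)$, then $\zeta_n\le5\eta+C\sqrt{\log(1/\delta)/n}$ with probability at least $1-\delta$.*

*Proof.* Let $\hat F_n$ be the empirical distribution function. Put $\kappa_0=\|\hat F_n-F_{\mathbb P^\star}\|_\infty$ and $\kappa_1=\|F_{\mathbb Q}-\hat F_n\|_\infty$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\Pr(\kappa_0>t)\le2e^{-2nt^2}$.

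Sort the data. The partial sums of the Dirichlet weights are distributed as the order statistics $U_{(j)}$ of $n-1$ uniform variables, and $\kappa_1\le\max_j|U_{(j)}-j/n|$. Since $\frac{j-1}{n-1}\le\frac jn\le\frac j{n-1}$, this maximum is at most the Kolmogorov statistic of those variables. Hence $\Pr(\kappa_1>t\mid\xi_{1:n})\le2e^{-2(n-1)t^2}$.

For $t\le1/20$, on the event $\kappa_0\le t$, Lemma A.4 gives $\zeta_n\le B_\gamma(2t)+2Re^{-2(n-1)t^2}$. Choosing $t$ small proves (i). For $\gamma=1$, on the event $\kappa_0\le1/20$, it gives
$$\zeta_n\le5\eta+8\kappa_0+8\sqrt{\pi/(2n-2)}+2Re^{-(n-1)/200}.$$
Since $\kappa_0\le\sqrt{\log(2/\delta)/(2n)}$ with probability at least $1-\delta$, this proves (ii). ∎

The following observation turns these bounds into certificates. Let $\bar{\mathbb P}_n$ be the NPL predictive for $k_\gamma$. Let $k$ be any kernel with constant $K$ in Lemma A.3 and with $\mathbb D_k(\mathbb P_\theta,\mathbb P_{\theta'})\le v|\theta-\theta'|$. Then
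$$\zeta_n\le\zeta\quad\Longrightarrow\quad\mathcal B^k_{v\zeta}(\bar{\mathbb P}_n)\text{ contains }\mathbb P_\theta\text{ and has slack at most }(Kv+L)\zeta.\tag{12}$$
Coverage follows from convexity of the norm. For the slack, every member of the ball has risk within $Kv\zeta$ of the risk under $\bar{\mathbb P}_n$. That risk is within $L\zeta$ of the true risk, because $f_x$ is $L$-Lipschitz.

*Proof of Theorem 3.4.* Apply (12) with $k=k_1$ and $v=4/5\ge v_1$, using (11) and Lemma A.5(ii). For the diameter, let $Z,Z'$ be independent standard normal variables. Then
$$\Delta_{k_1}^2\ge\int(F_{\mathbb P_0}-F_{\mathbb P_R})^2=\mathbb E|R+Z-Z'|-\mathbb E|Z-Z'|\ge R-2/\sqrt\pi\ge R/3.\qquad∎$$

### A.4 Proof of Theorem 3.5 and Remark 3.6

*Lower bound.* Reflection about $R/2$ exchanges $h$ and $b$, so assume $b=L$. The function $c(u)=\mathbb Ef_0(u+Z)$ has derivative $(h+b)\Phi(u)-h$, and is therefore nondecreasing on $[0,\infty)$. Also $c(0)=(h+b)/\sqrt{2\pi}\le L$ and $c(R)\ge LR$.

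Suppose balls with a $k$-fitted centre achieve slack $s$. Under the DGP $\mathbb P_0$, consider the event on which coverage and the slack bound both hold. By Theorem 3.3,
$$\mathbb D_k(\bar{\mathbb P}_n,\mathbb P_R)\le\epsilon+\Delta_k\le\epsilon/t,\qquad t:=\big(7+\sqrt{2R/(B\Lambda)}\big)^{-1}.$$
The ball therefore contains $(1-t)\bar{\mathbb P}_n+t\mathbb P_R$. The centre is a mixture of the model, so $\mathbb E_{\bar{\mathbb P}_n}f_0\ge c(0)$. It follows that
$$s\ge t\,(c(R)-c(0))\ge tL(R-1).$$
With (6), this gives all the lower bounds in the theorem.

*Upper bound.* Combining (10), (11), (12) and Lemma A.5(i) gives
$$s_{\rm RoBAS}\le L\Big[v_\gamma\big(\sqrt{(1+\gamma)R}+C_\gamma\big)+1\Big]B_\gamma(0).$$
Taking $\gamma=1$ gives $CL\eta\sqrt R$. Letting $R\to\infty$ and then $\gamma\to0$ gives the right end of (3). ∎

*Proof of Remark 3.6.* On the event used above, the ball contains both $\mathbb P_0$ and $(1-t)\bar{\mathbb P}_n+t\mathbb P_R$. Every $x$ therefore has worst-case risk at least
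$$\max\{hx,\,tb(R-x)\}\ge\frac{tbR}{1+tb/h}.$$
The true optimal cost is at most $L$, and $t\to0$ as $R\to\infty$. This proves the first claim.

Now suppose that a data-dependent radius $\hat\epsilon$ achieves slack $s$. Put $\hat t=\min(1,\hat\epsilon/\Delta_k)$, with $\hat t=1$ if $\Delta_k=0$. The ball contains $(1-\hat t)\bar{\mathbb P}_n+\hat t\,\mathbb P_{\theta'}$, where $\theta'$ is an endpoint of $[0,R]$ farthest from $\theta$. Taking $x=\theta$ shows that, whenever the slack bound holds,
$$\hat t\le t_0:=\frac{2(s+L)}{\min(h,b)R}.$$
Either $t_0\ge1$, or the fixed radius $t_0\Delta_k>0$ is valid for all large $n$. In both cases $t_0\ge\eta/(3\sqrt R)$, in the second by Theorem 3.3. Rearranging gives the second claim. ∎

### A.5 Proof of Theorem 3.7

*Lower bound.* Suppose the balls $\mathcal B_\epsilon^k(\bar{\mathbb P}_n)$ achieve slack $s$. We show that, at some $\theta$, a heavy-tailed mixture of the model is close to $\mathbb P_\theta$ in MMD.

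Let $R$ be large, $a=\log R$ and $\rho=R/\log R$. Let $Y$ be a centred Cauchy variable of scale $a$, and put $U=Y1\{|Y|\le\rho\}$. Then
$$0\le1-\mathbb Ee^{i\omega U}\le\mathbb E(1-\cos\omega Y)=1-e^{-a|\omega|}\le a|\omega|,\qquad\mathbb E|U|=\frac a\pi\log\Big(1+\frac{\rho^2}{a^2}\Big).$$
Extend the curve $m$ of (8) continuously to $\mathbb R$, keeping it constant on each side of $J$. Put $z(\theta)=\mathbb E\,m(\theta+U)-m(\theta)$. The Fourier transform of $z$ equals that of $m'$ multiplied by $(\mathbb Ee^{i\omega U}-1)/(i\omega)$, a factor of modulus at most $a$. Plancherel's identity, applied in each coordinate of the separable space $\mathcal H_k$, gives
$$\int\|z\|^2\le a^2\int\|m'\|^2\le a^2R\,\epsilon^2/B^2 .$$
Hence some $\theta\in[B+\rho,R-B-\rho]$ satisfies
$$\|z(\theta)\|\le\Gamma\epsilon,\qquad\Gamma=\frac aB\sqrt{\frac R{R-2B-2\rho}} .$$

The mixture $\mathbb G=\mathbb E\,\tilde{\mathbb P}_{\theta+U}$ has embedding $m(\theta)+z(\theta)$. Under the DGP $\mathbb P_\theta$, consider the event on which coverage and the slack bound both hold. By (8), $\mathbb D_k(\bar{\mathbb P}_n,\mathbb G)\le(3+\Gamma)\epsilon$. So the ball contains $(1-t)\bar{\mathbb P}_n+t\mathbb G$ with $t=1/(3+\Gamma)$.

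Jensen's inequality gives $\mathbb E_{\mathbb G}f_\theta\ge\mathbb Ef_\theta(\theta+U)=\frac{h+b}2\mathbb E|U|$. Since $f_\theta\ge0$ and $\mathbb E_{\mathbb P_\theta}f_\theta\le L$,
$$s\ge\frac{h+b}\pi\cdot\frac{a\log(\rho/a)}{3+\Gamma}-L=(1-o(1))\frac{h+b}\pi B\log R .$$
This bound does not depend on the kernel, the radius or the centre.

*Upper bound.* Fit the NPL predictive with $k_\gamma$. Draw the ball with the kernel given by
$$A=1,\qquad S(\omega)=\min\{R,\max\{1,|\omega|^{-1}\}\}.$$
We split each Fourier integral at $|\omega|=1/R$ and $|\omega|=1$. With (9), this gives
$$\|p_\theta\|^2_{S,A}\le\frac{2+2\log R+\sqrt\pi}{2\pi}+\frac1{4\sqrt{2\pi}}\le v^2:=\frac{\log R}\pi+1 .$$

In Lemma A.3, let $\chi$ fall linearly to zero over a length $R$ on each side of $I$. The derivative of $\chi f_x'$ consists of an atom of mass $h+b$ at $x$ and the constants $-h/R$ and $-b/R$ on the two ramps. Also $\int\chi\le4R$. Therefore
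$$|\widehat{\chi f_x'}(\omega)|\le\min\Big\{4LR,\ \frac{h+b}{|\omega|}\Big(1+\frac2{R|\omega|}\Big)\Big\}.$$
The three frequency ranges contribute at most $16L^2/\pi$, $(h+b)^2(\log R+6)/\pi$ and $4(h+b)^2/\pi$ to the expression under the square root. So
$$K\le(h+b)\sqrt{(\log R+26)/\pi}+\sqrt2L .$$
By (12) and Lemma A.5(i),
$$s_{\rm ball}\le(Kv+L)B_\gamma(0)\le(1+o(1))\frac{h+b}\pi B_\gamma(0)\log R .$$
Letting $\gamma\to0$ completes the proof. ∎

### A.6 Proof of Proposition 3.8

Assume again that $b=L$. As in Lemma A.1, some DGP lies in $\mathcal U(R-2B)\cap\mathcal U(R)$. Under it, with probability at least $1/3$, a set achieving slack $s$ contains $\mathbb P_R$ and has slack at most $s$ at $R-2B$. Thus $s\ge c(R)-c(R-2B)$, which tends to $2LB$.

Conversely, take the 1-Wasserstein ball of radius $\zeta>B_\gamma(0)$ around the NPL predictive for $k_\gamma$. When $\zeta_n\le\zeta$, it contains $\mathbb P_\theta$ and has slack at most $2L\zeta$. Lemma A.5(i) and the limit $\gamma\to0$ give $s_{\rm all}\le2LB$.

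If $|k|\le M$, a ball of radius $\epsilon>0$ contains $(1-t)\bar{\mathbb P}_n+t\delta_z$ for every $z$, where $t=\min\{1,\epsilon/(2\sqrt M)\}$. Its worst-case risk is infinite, as noted by Chen et al. (2026).

Finally, under the DGP $(1-\eta)\mathbb P_0+\eta\delta_z$, the sample contains $z$ with probability $1-(1-\eta)^n$. This exceeds $1/3$ for large $n$. On that event, a set containing the empirical measure has slack at least $bz/n-L$, which is unbounded in $z$. ∎
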